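# Near-Optimal Cost of Dueling-Choice Optimization for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dueling-choice optimization, a function in a reproducing kernel Hilbert space is maximized using expensive direct queries and cheap but biased comparisons. Xu, Joshi, Singh and Dubrawski proved a simple regret bound of order $\Phi/\sqrt n$, where $n$ counts direct queries and $\Phi$ is the information gain of a region selected by comparisons. For every continuous kernel and every target, we identify two quantities that govern how many queries of each type are needed. We give an algorithm that attains them up to logarithmic factors, and a local lower bound in terms of the same two quantities. A fixed-budget version has regret $\tilde O(\sqrt{\Phi/n})$ or better, with no start-up budget and no knowledge of the bias. Selecting a region is not an optimal use of comparisons: on a $d$-dimensional linear problem our algorithm makes $O(\log d)$ direct queries, while any method given only the region needs $\Omega(d)$.

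## 1 Introduction

When an objective is costly to measure, it is often much cheaper to ask which of two inputs looks better. The answers may come from a judge whose preferences differ from the objective, so some measurements remain necessary. Xu et al. (2020) formalized this as optimization with dueling-choice bandits. Their algorithm COMP-GP-UCB uses comparisons to find a region $\mathcal H^\gamma$ containing the optimum, and then searches that region with direct queries.

Suppose the budget buys $\overline n$ comparisons or $\underline n$ direct queries, and the comparisons have bias $\zeta$. Their main theorem says that, beyond a start-up budget depending on $\zeta$ and a threshold $\gamma$, the simple regret is at most

$$
\min\Big\{\zeta+2L_1\gamma+\tilde O\big(\Phi_{\overline n}(\mathcal X)/\sqrt{\overline n}\big),\ \ \tilde O\big(\Phi_{\underline n}(\mathcal H^\gamma)/\sqrt{\underline n}\big)\Big\}.\tag{1}
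$$

They give no lower bound. We ask what the optimal cost is.

**Related Work.** With direct queries alone, $\Phi$ can be replaced by $\sqrt\Phi$ (Vakili et al., 2021; Camilleri et al., 2021). For cumulative regret this dependence is nearly optimal for general kernels (Ma and Scarlett, 2026). Kayal et al. (2025) obtain it from unbiased comparisons with a known logistic link. Instance-dependent and local bounds for direct queries appear in Wang et al. (2018), Camilleri et al. (2021) and Shekhar and Javidi (2022). Inserting such methods into the scheme of Xu et al. improves (1), and we regard the resulting bound as the one to beat.

Wang et al. (2025) combine rewards and duels that rank finitely many arms in the same order. Zeng et al. (2026) combine them under generalized linear models. Biased cheap feedback is the subject of multi-fidelity optimization (Kandasamy et al., 2016). There, nearly matching instance-dependent bounds are known for finitely many arms (Poiani et al., 2024) and for Lipschitz functions (de Montbrun and Gerchinovitz, 2024). The last paper is closest to ours in aim. Its cheap oracle returns values with additive error, whereas comparisons reveal optimality gaps only up to a multiplicative distortion.

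Measuring the cost of learning by the cost of verification goes back to Chernoff (1959) and Hegedüs (1995). For convex classes, the decision-estimation coefficient gives a minimax theory of this kind (Foster et al., 2021; Chen et al., 2024). We need a version that recovers the whole gap function, so that it can be applied recursively. We obtain one by defensive forecasting (Vovk et al., 2005), with forecasts chosen through an expected variational inequality as in Farina and Perdomo (2026).

**Our Contributions.**

- We bound the numbers of comparisons and direct queries by two certificate sizes $T_c$ and $T_l$ (Theorem 3). We prove that both are locally necessary, for every kernel (Theorem 4).
- We give a fixed-budget algorithm that improves both terms of (1), up to logarithmic factors, without knowing $\zeta$, $L_1$ or $L_2$ (Theorem 6).
- We bound $T_c$ and $T_l$ from both sides for Matérn kernels (Proposition 7). We also show an exponential saving in direct queries over region selection (Proposition 8).

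## 2 Background and Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\kappa$ be a continuous kernel with $\kappa(x,x)\le1$. For a function $u$, let $x_u$ be a maximizer and let $\Delta_u=u(x_u)-u$ be its gap function. A direct query at $x$ returns the target value $f(x)$ plus conditionally $\eta$-sub-Gaussian noise. This includes centered noise in $[-\eta,\eta]$.

**Comparison Probabilities.** Independently of the past, $x$ wins a duel against $x'$ with unknown probability $P(x,x')$. The Borda function is $f_r(x)=\mathbb E\,P(x,X)$, where $X$ has a fixed distribution on $\mathcal X$. Following Xu et al., we suppose that some function $f_c$ satisfies the following two conditions.

**Assumption 1.** $|\Delta_{f_c}-\Delta_f|\le\zeta$ on $\mathcal X$.

**Assumption 2.** $\Delta_{f_c}/L_1\le\Delta_{f_r}\le L_2\Delta_{f_c}$ on $\mathcal X$.

**Smoothness Assumptions.** Additive constants do not affect optimization, so we use $\|u\|=\inf_{c\in\mathbb R}\|u-c\|_\kappa$.

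**Assumption 3.** $\|f\|\le B$ and $\|f_r\|\le B$, for a known $B\ge1$.

Xu et al. state the norm bound for $f$ and also use it for $f_r$ in their confidence intervals.

Fix $x_0\in\mathcal X$, and represent each function by its translate that vanishes at $x_0$. These translates form a Hilbert space $\mathcal F$ with $u(x)=\langle u,\phi(x)\rangle$, where $\phi(x)=\kappa(x,\cdot)-\kappa(x_0,\cdot)$. Thus $|u|\le2\|u\|$ and $\Delta_u\le2\|u\|$. Let $\mathcal B_r$ be the closed ball of radius $r$ in $\mathcal F$.

Let $N(\xi)$ be the smallest size of a $\xi$-net of $\mathcal X$ for the distance $\|\phi(x)-\phi(y)\|$. For linear, squared exponential and Matérn kernels, $\log N(\xi)=O(d\log(1/\xi))$.

**Budgets and Regrets.** Comparisons cost $\lambda_c$ and direct queries cost $\lambda_l\ge\lambda_c$. For a budget $\Lambda$, put $\overline n=\lceil\Lambda/\lambda_c\rceil$ and $\underline n=\lfloor\Lambda/\lambda_l\rfloor$. We bound $\Delta_f(\hat x)$ for a single recommended point $\hat x$. Xu et al. take the smallest gap among all queried points, so one last duel involving $\hat x$ transfers our upper bounds to their criterion.

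Let $\mathcal I(B,\zeta,L)$ be the set of instances $(f,P)$ satisfying Assumptions 1–3 with $L_1,L_2\le L$. An algorithm is *$(\epsilon,\delta)$-correct* on a set of instances if, on each of them, it stops almost surely and has $\Delta_f(\hat x)\le\epsilon$ with probability at least $1-\delta$.

Throughout, $L\ge1$, $0\le\zeta\le B$, $0<\epsilon\le B$ and $0<\delta\le1/8$. Unless stated otherwise, $C$ denotes a constant depending only on $B,L,\eta$, whose value may vary between occurrences.

## 3 Algorithm and Analysis

Section 3.1 gives the estimation routine, and Section 3.2 describes what comparisons reveal about $f$. Sections 3.3 and 3.4 treat known $\zeta$. Section 3.5 treats unknown $\zeta$.

### 3.1 The Betting Back End

We compare two functions at scale $s>0$ by

$$
D_s(u,v)=\sup_{x}\max\left\{\frac{\Delta_u(x)+s}{\Delta_v(x)+s},\ \frac{\Delta_v(x)+s}{\Delta_u(x)+s}\right\}.
$$

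This quantity is nonincreasing in $s$. It satisfies $D_{s/2}\le2D_s$ and $D_s(u,v)\le D_s(u,u')D_s(u',v)$.

A *design* is a finite measure $w$ on $\mathcal X$. We write $|w|$ for its mass and $\|h\|_w^2=\int h^2\,dw$.

**Definition 1.** The *certificate size* of $u$ in a class $\mathcal Q\subset\mathcal F$ is

$$
\rho_k(u,s;\mathcal Q)=\inf\big\{|w|:\ \|v-u\|_w\ge1\text{ for all }v\in\mathcal Q\text{ with }D_s(u,v)>k\big\}.
$$

Up to the noise variance, this is the number of queries needed to check a proposed gap function to within a factor $k$.

A *probe* of $f$ at $x$ is the difference of direct queries at $x$ and $x_0$. A probe of $f_r$ is the difference of the outcomes of two duels, of $x$ and of $x_0$, against fresh copies of $X$. Each is an unbiased observation with sub-Gaussian noise.

The following routine probes an unknown function in a closed convex set $\mathcal P\subset\mathcal B_B$, with $k\ge2$ and $s\le B$. Take a smallest $s/(8B)$-net $Z$. The *tests* are the nonempty sets

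$$
\{v\in\mathcal P:\Delta_v(x)\le\tau\}\qquad\text{and}\qquad\{v\in\mathcal P:v(y)-v(x)\ge\tau\},
$$

for $x,y\in Z$ and $\tau\in\frac s8\mathbb Z\cap[-3B,3B]$. They are closed and convex, and their number is $M\le98|Z|^2B/s$. Put $\Gamma=(8/\beta)\log(2eM/\delta')$, where $\beta=\beta(B,\eta)\in(0,1]$ is fixed in Appendix B.2.

**Procedure Bet$(\mathcal P,k,s,\delta')$**

1. Let $m=\sup_{u\in\mathcal P}\rho_k(u,s;\mathcal P)$. If $m=0$, return any member of $\mathcal P$.
2. For each $u\in\mathcal P$, normalize a certificate to get a probability measure $\pi_u$ with
$$v\in\mathcal P,\quad\|v-u\|_{\pi_u}^2<1/(2m)\quad\Longrightarrow\quad D_s(u,v)\le k.\tag{2}$$
For each test $A$, let $u+h_{A,u}$ be a point of $A$ nearest to $u$ in $\|\cdot\|_{\pi_u}$.
3. Give each test wealth 1. For $t=1,\dots,n$, where $n=\lfloor4m\Gamma\rfloor+1$:
   - Let $q_t$ be the normalized wealths, and put $V_t(u)=\sum_Aq_t(A)\int h_{A,u}\,\phi\,d\pi_u$. Choose a finitely supported distribution $p_t$ on $\mathcal P$ with
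$$\mathbb E_{u\sim p_t}\langle V_t(u),v-u\rangle\le1/n\qquad\text{for all }v\in\mathcal P.\tag{3}$$
   - Draw a forecast $u_t\sim p_t$ and a point $x_t\sim\pi_{u_t}$. Probe $x_t$ and observe $Y_t$.
   - Multiply the wealth of each test $A$ by $e^{\beta g_t(A)}$, where $g_t(A)=h(x_t)\big(Y_t-u_t(x_t)-h(x_t)/2\big)$ and $h=h_{A,u_t}$. Record $\chi_t(A)=\|h\|^2_{\pi_{u_t}}$.
4. Return any $\hat u\in\mathcal P$ such that $\sum_t\chi_t(A)\le\Gamma$ for every test $A$ containing $\hat u$.

**Lemma 1.** *If the probed function $u^\circ$ lies in $\mathcal P$, then Bet makes at most $Cm\log(M/\delta')$ probes for $\delta'\le 1/2$. With probability at least $1-\delta'$, it returns $\hat u$ with $D_s(\hat u,u^\circ)\le3k^2$.*

The overhead depends on a net of the domain. It does not depend on the much larger entropy of the function class.

### 3.2 The Borda Function and Gap Envelopes

Up to constants, Assumptions 1 and 2 say exactly that $f$ and $f_r$ are close in $D_\zeta$.

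**Proposition 2.** *On $\mathcal I(B,\zeta,L)$, we have $D_s(f,f_r)\le2L$ for all positive $s\ge\zeta$. Conversely, if $D_s(u,f_r)\le r$, then $(u,P)$ satisfies Assumptions 1 and 2 with bias $rs$ and $L_1=L_2=r$.*

Neighborhoods in $D_s$ need not be convex, so we enclose them in the closed convex sets

$$
\operatorname{Env}(u,s,r)=\Big\{v\in\mathcal F:\ \frac{\Delta_u(x)}r-rs\le v(x_u)-v(x)\le r(\Delta_u(x)+s)\ \text{ for all }x\Big\}.
$$

By Lemma 10 in the appendix, this set contains every $v$ with $D_s(u,v)\le r$, and all its members have $D_s(u,v)\le3r^2$.

### 3.3 Optimization with Known $\zeta$

Put $\bar\zeta=\max\{\zeta,\epsilon\}$ and $J_\epsilon=\lceil\log_2(B/\epsilon)\rceil+1$. We use the constants

$$
a=54L,\qquad b=3a^3,\qquad K=4b^2,\qquad R=648K^6,\qquad B'=33bB.
$$

As in Xu et al., comparisons come first and direct queries second. The difference is that our first phase passes on a class of functions.

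**Algorithm 1: COMP-CERT**

1. Probing $f_r$, compute $\hat f_r=\text{Descend}(\mathcal B_B,3,0,B,\bar\zeta)$.
2. Probing $f$, compute $\hat f=\text{Descend}(\mathcal B_B\cap\operatorname{Env}(\hat f_r,\bar\zeta,a),K,\hat f_r,\bar\zeta,\epsilon)$.
3. Recommend $\hat x=x_{\hat f}$.

**Procedure Descend$(\mathcal Q,k,u,s,s_{\rm end})$.** While $s>s_{\rm end}$, set $s\leftarrow\max\{s/2,s_{\rm end}\}$ and then

$$u\leftarrow\text{Bet}\big(\mathcal Q\cap\operatorname{Env}(u,s,6k^2),\,k,\,s,\,\delta/J_\epsilon\big).$$

Return $u$. If a required choice does not exist, the algorithm stops and recommends $x_0$.

### 3.4 Theoretical Analysis

Let $\mathcal E_f=\mathcal B_B\cap\operatorname{Env}(f,\bar\zeta,b)$, and define

$$
T_c=\rho_3(f,\bar\zeta;\mathcal B_{B'}),\qquad
T_l=\sup\big\{\rho_K(u,s;\mathcal E_f):\ \epsilon\le s<\zeta,\ u\in\mathcal E_f,\ D_s(u,f)\le R\big\}.
$$

We set $T_l=0$ when $\zeta\le\epsilon$, which includes unbiased comparisons. The quantity $T_c$ is the cost of checking the gaps of $f$ down to the level of the bias. The quantity $T_l$ is the cost of checking finer gaps once the envelope is known.

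**Theorem 3.** *Let $(f,P)\in\mathcal I(B,\zeta,L)$ and $\ell_\epsilon=\log\frac{B\,N(\epsilon/(8B))}{\epsilon\delta}$. With probability at least $1-\delta$, COMP-CERT recommends a point with $\Delta_f(\hat x)\le3K^2\epsilon$, using at most*

$$
CJ_\epsilon\ell_\epsilon T_c\ \text{ comparisons}\qquad\text{and}\qquad CJ_\epsilon\ell_\epsilon T_l\ \text{ direct queries.}
$$

**Theorem 4.** *Let $(f,P)\in\mathcal I(B,\zeta,L)$, and let the noise be $\mathcal N(0,\eta^2)$. There is a constant $C$ such that the following hold for $\mathcal I^+=\mathcal I(CB,C\zeta,CL)$.*

1. *There is an unbiased oracle $P'$ with $(f,P')\in\mathcal I^+$ and the following property. Every algorithm that is $(\bar\zeta,\delta)$-correct on $\mathcal I^+$ makes at least $T_c\log(1/\delta)/C$ queries on $(f,P')$, with probability at least $1/2$.*
2. *If $T_l>0$, there are $s\in[\epsilon,\zeta)$ and $u$ with $D_s(u,f)\le R$, $(u,P)\in\mathcal I^+$ and the following property. Every algorithm that is $(s,\delta)$-correct on $\mathcal I^+$ makes at least $T_l\log(1/\delta)/C$ direct queries on $(u,P)$, with probability at least $1/2$. This holds however many comparisons it makes.*

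**Remarks.**

1. Both parts apply to every $(\epsilon,\delta)$-correct algorithm. Such an algorithm therefore has median cost at least $(\lambda_cT_c+\lambda_lT_l)\log(1/\delta)/(2C)$ on some target $u$ with $D_{\bar\zeta}(u,f)\le R$. COMP-CERT exceeds this by a factor $O(J_\epsilon\ell_\epsilon/\log(1/\delta))$.
2. The optimality is local: part 2 concerns a neighbor of $f$. It also allows constant-factor changes in $B,\zeta,L,\epsilon$.
3. The remaining factor contains $\log N$, which is logarithmic in $1/\epsilon$ for standard kernels but linear in $d$. We have not optimized constants, and we make no claim about running time.

The certificate sizes can be bounded by familiar quantities. Let $\mathcal X_t=\{x:\Delta_f(x)\le t\}$. Let $G(A,t)$ be the infimum of $|w|$ over designs such that

$$h(x)^2\le t^2(\|h\|^2+\|h\|_w^2)\qquad\text{for all }h\in\mathcal F,\ x\in A.$$

This condition says that the Gaussian process posterior standard deviation is at most $t$ on $A$. The maximum information gain is $\Phi_n(A)=\max_{x_1,\dots,x_n\in A}\frac12\log\det(I+\eta^{-2}[\kappa(x_i,x_j)])$. We write $\Psi_n(A)=\Phi_n(A)+\log(2n)$.

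**Proposition 5.** *With $t$ doubling from the lower limit of each sum,*

$$
T_c\le\sum_{\bar\zeta\le t\le4B}G(\mathcal X_t,t/C),\qquad T_l\le\sum_{\epsilon\le t\le C\zeta}G(\mathcal X_t,t/C).
$$

*Moreover, for compact $A$ we have $G(A,t)\le n$ whenever $t^2\ge C\Psi_n(A)/n$.*

*Proof sketch of Theorems 3 and 4.* Condition (3) keeps the total wealth of the tests from growing. A test containing the true function gains wealth whenever the forecast is far from it. Most forecasts are therefore close to each true test, and (2) turns this closeness into a bound on gaps. Repeating at finer scales gives Theorem 3.

For the converse, extend the segment between two functions slightly past both ends. If the new endpoints share a near-optimal point, the original functions have comparable gaps everywhere. So a correct optimizer must determine the whole gap function up to a constant factor, and its expected queries form a certificate. Full proofs are in Appendix B.

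### 3.5 COMP-CERT with Unknown $\zeta$

Fix a budget $\Lambda\ge10\lambda_c$. Let $Z$ be a smallest $1/(16\overline n)$-net, and put $J=\lceil\log_2(2\overline n)\rceil$ and $\ell=\log(2\overline n|Z|/\delta)$. For a large enough $C_0=C_0(B,\eta)$, define

$$
\gamma=C_0\sqrt{\frac{\ell\,\Psi_{\overline n}(\mathcal X)}{\overline n}},\qquad
\omega=C_0\sqrt{\frac{\ell J^3}{\underline n}},\qquad
\mathcal H^\gamma=\{x:\Delta_{f_r}(x)\le L_2\zeta+4\gamma\}.
$$

The algorithm divides its budget among guesses, as Xu et al. do. Each step below has budget $\Lambda/5$, shared equally among its parts. "Estimate" refers to the maximum-variance sampling of Appendix A.

**Algorithm 2: COMP-CERT for unknown $\zeta$**

1. Estimate $f_r$ on $Z$. List the points as $z_1,z_2,\dots$ in decreasing order of the estimate, and nominate $z_1$.
2. For each integer $i\ge0$, take the longest prefix of the list with $\Psi_{\underline n}\le2^i$. On each distinct nonempty prefix, estimate $f$ and nominate the empirical maximizer.
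3. Run Algorithm 1 with confidence parameter $\delta/(4J^3)$ for all $\zeta',\epsilon\in\{B2^{-j}:0\le j<J\}$ and $L'\in\{2^j:0\le j<J\}$. Nominate the output of each run that finishes within its share.
4. Query all nominees directly. Recommend the empirical best if its mean exceeds that of $z_1$ by more than $2\omega$. Otherwise recommend $z_1$.

If the budget cannot pay for one probe per prefix and one direct query per possible nominee, skip steps 2–4 and recommend $z_1$.

**Theorem 6.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 has $\Delta_f(\hat x)\le\min\{S_1,S_2,S_3\}$, where*

$$
S_1=\zeta+3L_1\gamma,\qquad S_2=C_0\sqrt{\frac{\ell J\,\Psi_{\underline n}(\mathcal H^\gamma)}{\underline n}}+4\omega,\qquad S_3=\inf\,3K^2\epsilon+4\omega .
$$

*The infimum is over the triples $(\zeta',L',\epsilon)$ of step 3 with $\zeta'\ge\zeta$, $L'\ge\max\{L_1,L_2\}$ and $\Lambda\ge CJ^4\ell(\lambda_cT_c+\lambda_lT_l)$. Here $K,C,T_c,T_l$ are evaluated at the triple. We take $S_2=S_3=\infty$ if $\underline n=0$.*

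### 3.6 Comparison with COMP-GP-UCB

Up to logarithms, $S_1$ and $S_2$ are the two terms of (1) with $\sqrt\Phi$ in place of $\Phi$. They need no start-up budget, and the threshold $\gamma$ shrinks automatically as the budget grows. For a Matérn-$\nu$ kernel on a cube, $\Phi_n\asymp n^{d/(2\nu+d)}$ (Janz et al., 2026). Then $\Phi_n/\sqrt n$ does not tend to zero when $d\ge2\nu$, while $\sqrt{\Phi_n/n}\asymp n^{-\nu/(2\nu+d)}$.

This square-root gain comes from the sampling method of Vakili et al. (2021). Theorems 3 and 4 go further, because they use the envelope at points already known to be suboptimal. Through the kernel, those constraints limit how $f$ can vary near its optimum. Proposition 8 shows how much this can save.

## 4 Examples

**Matérn Kernels.** Let $N_f(t)$ be the least number of Euclidean balls of radius $t^{1/\nu}$ that cover $\mathcal X_t$.

**Proposition 7.** *Let $\kappa$ be a Matérn-$\nu$ kernel on $[0,1]^d$, with any $\nu>0$, and let $\|f\|\le B/2$. With $C$ depending also on $\kappa$ and $d$,*

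$$
\sup_{t\ge\bar\zeta}\frac{N_f(t)-C}{Ct^2}\le T_c\le C\sum_{\bar\zeta\le t\le4B}\frac{N_f(t)}{t^2},\qquad
\sup_{\epsilon\le t\le\zeta/C}\frac{N_f(t)-C}{Ct^2}\le T_l\le C\sum_{\epsilon\le t\le C\zeta}\frac{N_f(t)}{t^2}.
$$

Thus scale $t$ takes about $N_f(t)/t^2$ queries, at price $\lambda_c$ above the bias and $\lambda_l$ below it. Suppose for instance that $N_f(t)\asymp t^{-p}$ with $p>0$. Up to logarithms, the cost for small $\epsilon$ is $\lambda_c\epsilon^{-2-p}$ when $\epsilon\ge\zeta$, and $\lambda_l\epsilon^{-2-p}$ when $\epsilon\le\zeta/C$.

**Linear Kernels.** Let $\mathcal H=\{x:\Delta_{f_r}(x)\le L_2\zeta\}$ be the ideal region of Xu et al.

**Proposition 8.** *Let $B=2$, $L=4$, $\delta=1/8$, and let the noise be $\mathcal N(0,\eta^2)$. There are absolute constants $\zeta,\epsilon>0$ and, for each $d\ge18$, a family of linear-kernel instances in $\mathbb R^d$ with a common region $\mathcal H$, such that:*

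1. *With probability at least $7/8$, COMP-CERT finds the exact maximizer using $O(d\log d)$ comparisons and $O(\log d)$ direct queries.*
2. *A procedure that is given $\mathcal H$ and then uses only direct queries, anywhere in $\mathcal X$, needs a budget of $\Omega(d)$ queries for the same success probability on the family.*
3. *No number of comparisons alone suffices.*

## 5 Conclusion

For every kernel, the local cost of dueling-choice optimization is $\lambda_cT_c+\lambda_lT_l$, up to logarithmic factors and constant-factor changes in the parameters. Attaining it requires passing more than a search region from the comparisons to the direct queries. Two questions remain open: the exact dependence on the covering number, and whether the same cost can be attained with efficient computation.

## References

- Camilleri, Katz-Samuels and Jamieson (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
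- Chen, Foster, Han, Qian, Rakhlin and Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.*
- de Montbrun and Gerchinovitz (2024). Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.
- Farina and Perdomo (2026). An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hegedüs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Janz, Akhavan and Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kandasamy, Dasarathy, Oliva, Schneider and Póczos (2016). Multi-fidelity Gaussian process bandit optimisation. arXiv:1603.06288.
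- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kayal, Vakili, Toni, Shiu and Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. arXiv:2505.23673.
- Ma and Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Poiani, Degenne, Kaufmann, Metelli and Restelli (2024). Optimal multi-fidelity best-arm identification. arXiv:2406.03033.
- Scarlett, Bogunovic and Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Shekhar and Javidi (2022). Instance dependent regret analysis of kernelized bandits. *ICML*.
- Vakili, Bouziani, Jalali, Bernacchia and Shiu (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vovk, Takemura and Shafer (2005). Defensive forecasting. arXiv:cs/0505083.
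- Wang, Balakrishnan and Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
- Wang, Zeng, Zuo, Liu, Hajiesmaili, Lui and Wierman (2025). Fusing reward and dueling feedback in stochastic bandits. arXiv:2504.15812.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Xu, Joshi, Singh and Dubrawski (2020). Zeroth order non-convex optimization with dueling-choice bandits. *UAI*; arXiv:1911.00980.
- Zeng, Wang, Shen, Liu, Kong and Zuo (2026). Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745.

## Appendix A. Review of Maximum-Variance Sampling

The following is the argument of Vakili et al. (2021), adapted to probes. Let $W_t=I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$ and

$$\sigma_t^2(x)=\langle\phi(x),W_t^{-1}\phi(x)\rangle=\sup_{h\ne0}\frac{h(x)^2}{\|h\|^2+\sum_{i\le t}h(x_i)^2}.$$

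On a compact set $A$, choose $x_t\in\arg\max_A\sigma_{t-1}$ for $t\le n$. Probe $u\in\mathcal B_B$ at these points, and put $\tilde u=W_n^{-1}\sum_tY_t\phi(x_t)$.

**Lemma 9.** *With $C=C(B,\eta)$, we have $\max_A\sigma_n^2\le C\Psi_n(A)/n$. If $A$ is finite, then with probability at least $1-\delta'$,*

$$\max_A|\tilde u-u|\le C\sqrt{\Psi_n(A)\log(2|A|/\delta')/n}.$$

*Proof.* Let $\mathbf K_0$ be the Gram matrix of the $\phi(x_t)$, and let $\mathbf K=[\kappa(x_i,x_j)]$. The variances decrease and are at most 4, so

$$n\max_A\sigma_n^2\le\sum_t\sigma_{t-1}^2(x_t)\le3\sum_t\log(1+\sigma^2_{t-1}(x_t))=3\log\det(I+\mathbf K_0).$$

The two feature operators differ by rank at most one. Hence the $(i+1)$th largest eigenvalue of $\mathbf K_0$ is at most the $i$th largest of $\mathbf K$. The largest eigenvalue of $\mathbf K_0$ is at most $4n$. Therefore $\log\det(I+\mathbf K_0)\le\log(1+4n)+2\max\{1,\eta^2\}\Phi_n(A)$.

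The error at $x$ is $-\langle\phi(x),W_n^{-1}u\rangle$ plus a linear combination of the noises. The first term is at most $B\sigma_n(x)$ in absolute value. The coefficients of the second are deterministic, and their squares sum to at most $\sigma_n^2(x)$. A sub-Gaussian tail bound and a union bound finish the proof. ∎

## Appendix B. Proofs

### B.1 Gap Functions and Proof of Proposition 2

**Lemma 10.** *Let $s>0$ and $r\ge1$.*

*(a) If $D_s(u,v)\le r$, then $v\in\operatorname{Env}(u,s,r)$. Every $v\in\operatorname{Env}(u,s,r)$ satisfies $\Delta_u/r-rs\le\Delta_v\le r\Delta_u+2rs$, and hence $D_s(u,v)\le3r^2$.*

*(b) If $v,v'\in\operatorname{Env}(u,s,r)$, then $v+(v-v')/(2r^2)\in\operatorname{Env}(u,s,2r)$.*

*(c) If $|h-c|\le(\Delta_u+s)/4$ everywhere for some constant $c$, then $D_s(u,u+h)\le2$.*

*(d) Let $c>0$. If some point has gap at most $s$ for both $u+c(u-v)$ and $v+c(v-u)$, then $D_s(u,v)\le2+1/c$.*

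*Proof.* Write $F_v(x)=v(x_u)-v(x)=\Delta_v(x)-\Delta_v(x_u)$.

(a) If $D_s(u,v)\le r$, then $0\le\Delta_v(x_u)\le(r-1)s$ and $\Delta_u/r-s\le\Delta_v\le r(\Delta_u+s)$. Subtracting gives membership. Conversely, membership gives $0\le\Delta_v(x_u)=\max(-F_v)\le rs$, and adding $F_v$ gives the stated bounds. They imply $\Delta_v+s\le3r(\Delta_u+s)$ and $\Delta_u+s\le2r^2(\Delta_v+s)$.

(b) With $c=1/(2r^2)\le1/2$,

$$(1/r-cr)\Delta_u-(1+2c)rs\le(1+c)F_v-cF_{v'}\le(1+2c)r(\Delta_u+s).$$

Here $1/r-cr=1/(2r)$ and $1+2c\le2$.

(c) We may take $c=0$. Then $|\max(u+h)-\max u|\le s/4$. So $\Delta_{u+h}+s$ lies between $\frac34\Delta_u+\frac12s$ and $\frac54\Delta_u+\frac32s$.

(d) Call the point $z$, and let $u_t=u+t(v-u)$. For each $x$, the affine function $\psi(t)=u_t(z)-u_t(x)+s$ is nonnegative at $t=-c$ and $t=1+c$, hence between them. Thus $\Delta_{u_t}(z)\le s$ on this interval, and $\Delta_{u_t}(x)\le\psi(t)\le\Delta_{u_t}(x)+s$. Since $(1+c)\psi(0)=\psi(-c)+c\psi(1)\ge c\psi(1)$, we get $\Delta_v(x)\le(1+1/c)(\Delta_u(x)+s)$. Add $s$ to both sides, and repeat with $u$ and $v$ exchanged. ∎

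By (c), enough mass on a fine net is a certificate for every member of a bounded class when $k\ge2$. So $m$, $T_c$ and $T_l$ are finite.

*Proof of Proposition 2.* The assumptions give $\Delta_f\le L\Delta_{f_r}+\zeta$ and $\Delta_{f_r}\le L(\Delta_f+\zeta)$. The first claim follows.

For the converse, let $-f_c(x)$ be the point of $[\Delta_{f_r}(x)/r,\ r\Delta_{f_r}(x)]$ nearest to $\Delta_u(x)$. Then $\max f_c=0$, so $\Delta_{f_c}=-f_c$ and Assumption 2 holds. Since $\Delta_{f_r}/r-s\le\Delta_u\le r\Delta_{f_r}+rs$, we have $|\Delta_{f_c}-\Delta_u|\le rs$. ∎

### B.2 Proof of Lemma 1

Every $h\in\mathcal P-\mathcal P$ has $|h|\le4B$. Hence, if some $v\in\mathcal P$ has $D_s(u,v)>k$, every certificate for $u$ has mass at least $1/(16B^2)$. If $m=0$, all pairs in $\mathcal P$ therefore have $D_s\le k$, and we are done. Otherwise $m\ge1/(16B^2)$, which gives the bound on the number of probes. The nearest points in step 2 exist because the tests are weakly compact.

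**Existence of $p_t$.** We have $\|V_t(u)\|\le8B$. Iterate $u^{i+1}=\Pi_{\mathcal P}(u^i+\alpha V_t(u^i))$ for $I$ steps, where $\Pi_{\mathcal P}$ is the Hilbert projection. For $v\in\mathcal P$,

$$\|u^{i+1}-v\|^2\le\|u^i-v\|^2-2\alpha\langle V_t(u^i),v-u^i\rangle+64\alpha^2B^2.$$

Summing gives

$$\frac1I\sum_i\langle V_t(u^i),v-u^i\rangle\le\frac{2B^2}{\alpha I}+32\alpha B^2.$$

This is at most $1/(2n)$ for small $\alpha$ and large $I$. Take $p_t$ uniform on the iterates. The spare $1/(2n)$ in (3) lets us round $q_t$ to a fine finite grid first. Then only finitely many forecasts can occur, and all choices are measurable.

**One round.** Condition on the past and on $u_t=u$. Write $h=h_{A,u}$, $\chi=\|h\|_{\pi_u}^2$ and $\mu_A=\int h\,(u^\circ-u)\,d\pi_u$. Then $\mathbb E\,g_t(A)=\mu_A-\chi/2$.

Also $|g_t(A)|\le|h(x_t)|\,U$, where $U=6B+|Y_t-u^\circ(x_t)|$. Sub-Gaussianity gives $\mathbb E[U^2e^{4BU}\mid x_t]\le C_1(B,\eta)$. Set $\beta=\min\{1,1/(2C_1)\}$. From $e^z\le1+z+z^2e^{|z|}/2$ we obtain

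$$\mathbb E\,e^{\pm\beta g_t(A)}\le1\pm\beta(\mu_A-\chi/2)+\beta\chi/4.\tag{4}$$

**No test becomes rich.** By (4), $\mathbb E\,e^{\beta g_t(A)}\le1+\beta\mu_A$. Moreover $\sum_Aq_t(A)\mu_A=\langle V_t(u),u^\circ-u\rangle$. Averaging over $u\sim p_t$ and using (3), the expected total wealth grows by a factor of at most $1+1/n$ per round. Its final expectation is thus at most $eM$. By Markov's inequality, with probability at least $1-\delta'/2$,

$$\beta\sum_tg_t(A)\le\log(2eM/\delta')\qquad\text{for every test }A.\tag{5}$$

**True tests stay close to the forecasts.** If $u^\circ\in A$, the projection inequality for the convex set $A$ gives $\mu_A\ge\chi$. Then (4) gives $\mathbb E\,e^{-\beta g_t(A)}\le e^{-\beta\chi/4}$. So $\exp\big(\beta\sum_{i\le t}(\chi_i(A)/4-g_i(A))\big)$ is a supermartingale. With probability at least $1-\delta'/2$, every test containing $u^\circ$ therefore satisfies

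$$\frac\beta4\sum_t\chi_t(A)\le\beta\sum_tg_t(A)+\log(2M/\delta').$$

Together with (5), this gives $\sum_t\chi_t(A)\le\Gamma$. Hence $u^\circ$ is an admissible output in step 4.

**Any two admissible outputs are close.** Let $v,v'$ be admissible, let $x\in\mathcal X$, and put $\xi=s/8$. Take net points $\tilde x$ near $x$ and $y$ near $x_{v'}$. Moving to a nearest net point changes any member of $\mathcal B_B$ by at most $\xi$.

- Rounding $\Delta_v(\tilde x)$ up to $\xi\mathbb Z$ gives a test $A\ni v$ whose members have gap at most $\Delta_v(x)+3\xi$ at $x$.
- Rounding $v'(y)-v'(\tilde x)$ down gives a test $A'\ni v'$ whose members have gap at least $\Delta_{v'}(x)-4\xi$ at $x$.

In some round, $\chi_t(A)+\chi_t(A')\le2\Gamma/n<1/(2m)$. By (2), the points of $A$ and $A'$ nearest to $u_t$ are each within factor $k$ of $u_t$, hence within factor $k^2$ of each other. Therefore

$$\Delta_{v'}(x)+s/2\le k^2\big(\Delta_v(x)+3s/2\big),$$

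so $\Delta_{v'}(x)+s\le3k^2(\Delta_v(x)+s)$. By symmetry, $D_s(v,v')\le3k^2$. ∎

### B.3 Proof of Theorem 3

There are at most $J_\epsilon$ calls to Bet. We show by induction that each is made on a set containing the probed function, provided the earlier calls succeeded. All calls then succeed with probability at least $1-\delta$.

**The invariant.** Suppose that in Descend we have $u^\circ\in\mathcal Q$ and $D_s(u,u^\circ)\le3k^2$. After $s$ is reduced, $D_s(u,u^\circ)\le6k^2$. By Lemma 10(a), the set $\mathcal P$ passed to Bet contains $u^\circ$, and

$$D_s(v,u^\circ)\le3(6k^2)^3=648k^6\qquad\text{for all }v\in\mathcal P.\tag{6}$$

Lemma 1 then restores the invariant.

The invariant holds at the start of the first phase, since $D_B(0,f_r)\le3$. Hence $D_{\bar\zeta}(\hat f_r,f_r)\le27$, and Proposition 2 gives $D_{\bar\zeta}(\hat f_r,f)\le a$. So the class of the second phase contains $f$, and the invariant holds at its start. At the end $D_\epsilon(\hat f,f)\le3K^2$. Evaluating this at $\hat x$ gives $\Delta_f(\hat x)\le3K^2\epsilon$.

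**Direct queries.** Every $v$ in the class of the second phase has $D_{\bar\zeta}(v,f)\le3a^3=b$. That class is therefore contained in $\mathcal E_f$. By (6), every call in this phase has $m\le T_l$.

**Comparisons.** Consider a call in the first phase, at scale $s\ge\bar\zeta$, and let $u\in\mathcal P$. By (6) and Proposition 2, $D_s(u,f)\le2L\cdot648\cdot3^6\le2b$.

Let $w$ be feasible in the definition of $T_c$, and put $\theta=16b$. We claim that $\theta^2w$ is a certificate for $u$. Let $v\in\mathcal P$, and suppose $h=v-u$ has $\|h\|_{\theta^2w}<1$. Then $f'=f+\theta h$ lies in $\mathcal B_{B'}$ and $\|f'-f\|_w<1$. Hence $\Delta_{f'}\le3\Delta_f+2\bar\zeta$. It follows that

$$\theta\,|h(x)-h(x_f)|=|\Delta_{f'}(x_f)-\Delta_{f'}(x)+\Delta_f(x)|\le2(\Delta_f(x)+\bar\zeta)\le4b(\Delta_u(x)+s).$$

Lemma 10(c) gives $D_s(u,v)\le2$, which proves the claim. So $m\le\theta^2T_c$.

Each call makes at most $Cm\ell_\epsilon$ probes, and each probe is two queries. Summing over the calls completes the proof. ∎

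### B.4 Proof of Theorem 4

In each part we choose a base target $u$, a class $\mathcal Q$, a scale $s$, a factor $k$ and a number $c$ with $2+1/c\le k$. For $v\in\mathcal Q$, define the alternative targets

$$u_-=u+c(u-v),\qquad u_+=v+c(v-u),$$

with the same value at $x_0$ as $u$. Since $c\le1$ in both parts, $|u_\pm-u|\le2|v-u|$.

**Setting for part 1.** Take $u=f$, $\mathcal Q=\mathcal B_{B'}$, $s=\bar\zeta$, $k=3$ and $c=1$. Then $\|u_\pm\|\le3B'$. Give each target $g\in\{u,u_-,u_+\}$ the oracle

$$P_g(x,x')=\frac12+\frac{g(x)-g(x')}{24B'}\in\Big[\frac14,\frac34\Big],$$

and let $P'=P_f$. The Borda function of $P_g$ is $g/(24B')$ plus a constant. So $(g,P_g)\in\mathcal I(3B',0,24B')\subset\mathcal I^+$.

Put $h=v-u$. Between the base and either alternative, a direct query at $x$ has Kullback–Leibler divergence at most $2h(x)^2/\eta^2$. A duel $(x,x')$ has divergence at most $C(h(x)^2+h(x')^2)$, because $\operatorname{kl}(p,q)\le(p-q)^2/(q(1-q))$. In this part, all queries are *counted*.

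**Setting for part 2.** Choose $(u,s)$ in the definition of $T_l$ with $\rho_K(u,s;\mathcal E_f)\ge T_l/2$. Take $\mathcal Q=\mathcal E_f$, $k=K$ and $c=1/(2b^2)$.

By Lemma 10(b), the functions $u,u_\pm$ lie in $\mathcal B_{2B}\cap\operatorname{Env}(f,\zeta,2b)$. By Lemma 10(a) and Proposition 2, each is within factor $24b^2L$ of $f_r$ in $D_\zeta$. By the converse in Proposition 2, each forms an instance of $\mathcal I^+$ with the same oracle $P$. Duels therefore have zero divergence, and direct queries obey the same bound as before. In this part, only direct queries are counted.

**Change of measure.** We use the standard transcript argument (see Kaufmann et al., 2016). Suppose that on the base instance the algorithm stops within $n$ counted queries with probability at least $1/2$. Truncate it, so that it halts without an answer just before exceeding $n$. Let $w(S)$ be the expected number of appearances of points of $S$ in its counted queries on the base instance. Then $|w|\le2n$.

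Let $v\in\mathcal Q$ have $D_s(u,v)>k$. By Lemma 10(d), no point has gap at most $s$ for both $u_-$ and $u_+$. So for one of these alternatives, the event that the truncated algorithm gives an answer with gap above $s$ for it has base probability at least $1/4$. Under that alternative, the same event has probability at most $\delta$. The chain rule and data processing give

$$C\|v-u\|_w^2\ge\operatorname{kl}(1/4,\delta)\ge c_0\log(1/\delta),$$

where $c_0>0$ is an absolute constant because $\delta\le1/8$. If the number of duels is unbounded, apply this to the first $t$ rounds and let $t\to\infty$.

Thus $Cw/(c_0\log(1/\delta))$ is a certificate, and

$$n\ge \frac{c_0}{2C}\,\rho_k(u,s;\mathcal Q)\log(1/\delta).$$

Both parts follow. ∎

### B.5 Proof of Proposition 5

**Lemma 11.** *Let $\epsilon<\zeta$ and $A=\mathcal X_{2b^2\zeta}$. Suppose every $h\in\mathcal E_f-\mathcal E_f$ with $\|h\|_w<1$ satisfies $|h|\le(\Delta_f+\epsilon)/(4R)$ on $A$. Then $T_l\le|w|$.*

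*Proof.* Take $(u,s)$ as in the definition of $T_l$, and take $v\in\mathcal E_f$ with $\|v-u\|_w<1$. The lower inequality in the envelope shows that the maximizers of $u$ and $v$ lie in $A$. On $A$ we have $|v-u|\le(\Delta_u+s)/4$. Lemma 10(c), applied on the domain $A$, bounds both ratios in $D_s(u,v)$ by 2 there.

Outside $A$, Lemma 10(a) puts both $\Delta_u+s$ and $\Delta_v+s$ in $[\Delta_f/(2b),\,2b\Delta_f]$. So $D_s(u,v)\le4b^2=K$, and $w$ is a certificate. ∎

To bound $T_l$, add up feasible designs for $G(\mathcal X_t,t/C)$ over $t=\epsilon,2\epsilon,\dots$ with $t\le4b^2\zeta$. Call the sum $w$. Each $x\in A$ belongs to one of these sets $\mathcal X_t$ with $t\le2(\Delta_f(x)+\epsilon)$. If $\|h\|\le2B'$ and $\|h\|_w<1$, then $|h(x)|\le3B't/C$. For large $C$, Lemma 11 applies.

To bound $T_c$, use $t=\bar\zeta,2\bar\zeta,\dots$ with $t\le4B$. The same argument gives $|h|\le(\Delta_f+\bar\zeta)/4$ on all of $\mathcal X$, and Lemma 10(c) applies.

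The last claim follows from Lemma 9, with $w$ the counting measure of the sampled points. ∎

### B.6 Proof of Theorem 6

Allow failure probability $\delta/4$ for each step. Let $z^*$ be a net point nearest to $x_f$. Moving to the net changes $f$ and $f_r$ by at most $B/\overline n\le\gamma$.

**Step 1.** By Lemma 9, the estimate of $f_r$ has error at most $\gamma$ on $Z$. So $\Delta_{f_r}(z_1)\le3\gamma$, and $\Delta_f(z_1)\le S_1$. If the other steps are skipped, then $\underline n=O(J^3)$. In that case $\omega\ge2B$ for large $C_0$, and the remaining bounds are trivial.

**Step 2.** Assumptions 1 and 2 give $\Delta_{f_r}(z^*)\le L_2\zeta+\gamma$. Every point listed before $z^*$ has Borda gap at most $L_2\zeta+3\gamma$. So the prefix ending at $z^*$ lies in $\mathcal H^\gamma$.

Since $\Psi_{\underline n}>1/2$, one of the chosen prefixes contains $z^*$ and has $\Psi_{\underline n}\le2\Psi_{\underline n}(\mathcal H^\gamma)$. Since $\Psi_{\underline n}(\mathcal X)=O(\underline n)$, there are $O(J)$ chosen prefixes, and each receives $\Omega(\underline n/J)$ probes. By Lemma 9, the nominee of that prefix has gap at most $S_2-4\omega$.

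**Step 3.** For a triple in the definition of $S_3$, the cost bound of Theorem 3 is at most $\Lambda/(5J^3)$, provided $C$ is large enough. That run therefore finishes and nominates a point with gap at most $3K^2\epsilon$.

**Step 4.** There are $O(J^3)$ nominees, so every sample mean has error at most $\omega$. The selection rule then ensures $f(\hat x)\ge f(z_1)$, and also $f(\hat x)\ge f(y)-4\omega$ for every nominee $y$. ∎

### B.7 Proof of Proposition 7

Up to equivalence of norms, the Matérn RKHS consists of the restrictions of functions on $\mathbb R^d$ with $\int|\hat h(\xi)|^2(1+|\xi|^2)^{\nu+d/2}d\xi<\infty$, under the minimal extension norm (Wendland, 2005, Chapter 10).

**Upper bounds.** Let $r\le1$ and $q=\lfloor\nu\rfloor+1$. After subtracting a constant, extend $h\in\mathcal F$ to $\mathbb R^d$ and split it at frequency $1/r$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cr^\nu\|h\|$. Likewise, the $q$th derivatives of the low-frequency part are bounded by $Cr^{\nu-q}\|h\|$.

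On a cube $Q\subset\mathcal X$ of side $r$, the function $h$ is therefore within $Cr^\nu\|h\|$ of a polynomial of degree less than $q$. Interpolating on a regular grid of $q^d$ points in $Q$ gives

$$\sup_Q|h|\le C\max_{\rm grid}|h|+Cr^\nu\|h\|.$$

Take $r$ to be a small constant times $t^{1/\nu}$. Cover $\mathcal X_t$ by $O(N_f(t))$ such cubes, and put mass $C'/t^2$ on every grid point, with $C'$ large. This gives $G(\mathcal X_t,t/C)=O(N_f(t)/t^2)$. Now apply Proposition 5.

**Lower bounds.** We use bump perturbations, in the spirit of Scarlett et al. (2017). Let $\psi$ be smooth and supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. Put

$$h_y=(K+1)\,t\,\psi\big((\cdot-y)/r\big),\qquad r=C't^{1/\nu}.$$

If $r>1$, then $N_f(t)\le C$ and there is nothing to prove. Otherwise $\|h_y\|\le Ctr^{-\nu}\le B/2$ for large $C'$.

A maximal $2r$-separated subset of $\mathcal X_t$ has at least $N_f(t)/C$ points $y$, and their bumps have disjoint supports. Discard the at most two bumps that are nonzero at $x_0$ or $x_f$. For each remaining bump, $v=f+h_y$ lies in $\mathcal B_B$ and has $\Delta_v(x_f)\ge Kt$. Hence $D_s(f,v)>K$ for all $s\le t$. If $(K+1)t\le\zeta$, then also $v\in\mathcal E_f$.

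A certificate for $f$ in a class containing these functions must put mass at least $((K+1)t)^{-2}$ on each support. Taking $s=\bar\zeta$ gives the bound on $T_c$. Taking $u=f$ and $s=\epsilon$ gives the bound on $T_l$. ∎

### B.8 Proof of Proposition 8

Put $\tau=1/(192bRK^2)$, $\zeta=\tau/(2b^2)$ and $\epsilon=\zeta/(6K^2)$. Let $\kappa(x,y)=\langle x,y\rangle/2$, and let $e_1,\dots,e_d$ be the standard basis. The domain consists of the points

$$x_0=0,\qquad e_{d-1},\qquad e_d,\qquad p_i=\zeta e_i,\qquad q_i=e_d-e_i\qquad(1\le i\le d-2).$$

For $j\le d-2$ and $y\in\{0,2\zeta\}$, the target is

$$f_{j,y}(x)=\langle e_j+ye_{d-1}-\tau e_d,\ x\rangle.$$

For both values of $y$, take $f_c=f_{j,0}$ and $P(x,x')=\frac12+\frac14(f_c(x)-f_c(x'))$.

These instances lie in $\mathcal I(2,\zeta,4)$. For any $L_2\in[1/4,4]$, they all have $\mathcal H=\{0,e_{d-1},p_1,\dots,p_{d-2}\}$, and this set equals $\mathcal X_{2b^2\zeta}$. The maximizer is $p_j$ if $y=0$ and $e_{d-1}$ otherwise. Every other point has gap at least $\zeta$.

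**Part 1.** Let $v\in\mathcal E_f$ and $i\ne j$. For $x\in\{e_d,q_i\}$ we have $\Delta_f(x)+\zeta\le2\tau$, so $|v(x_f)-v(x)|\le2b\tau$. By linearity,

$$|v(p_i)|=\zeta\,|v(e_d)-v(q_i)|\le4b\tau\zeta=\epsilon/(8R).$$

Lemma 11 therefore applies to the design with mass $(4R/\epsilon)^2$ on each of $p_j$ and $e_{d-1}$. So $T_l=O(1)$.

By Lemma 10(c), mass $16/\zeta^2$ on every point gives $T_c=O(d)$. Also $N(\xi)\le2d$ for all $\xi$. Theorem 3 now gives the stated query counts and a gap of at most $\zeta/2$. The recommended point is thus the exact maximizer.

**Part 2.** Run a procedure with $n$ direct queries on the reference function $x\mapsto-\tau\langle e_d,x\rangle$. At least half of the indices $j$ receive at most $2n/(d-2)$ expected queries on $\{p_j,q_j\}$. At most three indices have $\Pr[\hat x=p_j]>1/4$. Choose $j$ in the first group and outside the second.

The target $f_{j,0}$ differs from the reference only at $p_j$ and $q_j$, by at most 1. Success on $f_{j,0}$ with probability $7/8$ therefore requires

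$$\frac{n}{(d-2)\eta^2}\ge\operatorname{kl}(1/4,7/8).$$

**Part 3.** The targets $f_{j,0}$ and $f_{j,2\zeta}$ have the same comparison oracle and different maximizers. ∎
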